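# Reweighting and the Simulation Cost of Inference in Well-Conditioned Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

When normalizing constants cannot be calculated, estimates and confidence intervals are obtained by simulating the model. We ask how much simulation is needed for inference about one natural parameter of a $d$-parameter exponential family, given $n$ independent observations. The carrier density of the natural statistic is unknown, but the Hessian of its negative logarithm lies between $I/\kappa$ and $\kappa I$ for a fixed $\kappa>1$. The parameter lies in a known ball of radius $3\sqrt d$, and simulations are exact independent draws.

Reweighting one Monte Carlo sample by a Gaussian factor gives an asymptotically normal estimate, with the Cramér-Rao variance and a consistent standard error, whenever $d=o(n^3)$. The number of draws is a polynomial in $n$ and $d$ times $\exp\{O(d/n^2)\}$.

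The exponential factor is unavoidable in the worst case. If $d/(n^2\log n)\to\infty$, no procedure that learns about the carrier only from the data and $\exp\{o(d/n^2)\}$ simulations is uniformly consistent. This holds even if it samples adaptively chosen mixtures and is told their normalizing constants to exponential accuracy. Thus polynomially many simulations suffice for root-$n$ inference over this class if and only if $d=O(n^2\log n)$.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations of the natural statistic of an exponential family

$$P_\theta(dx)=\frac{1}{c(\theta)}e^{\theta\cdot x}\mu(dx),\qquad \theta,x\in\mathbb R^d. \tag{1}$$

In problems that call for Monte Carlo, the carrier $\mu$ (the density of states) and the normalizing constant $c(\theta)$ are unknown, but each $P_\theta$ can be simulated. Geyer and Thompson (1992) showed how to maximize the likelihood by reweighting simulations. Geyer (1994) reweighted a mixture of distributions, with normalizing constants estimated by reverse logistic regression, so that the parametric bootstrap could be done as well. He remarked that this approach to the bootstrap appears to break down in high dimensions.

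The remark raises a more basic question. The bootstrap is run to correct bias and calibrate confidence intervals. When can this be done by *any* affordable scheme of simulation, and what is the least possible cost?

We study the question for the class $\mathcal G=\mathcal G_d(\kappa)$ of carriers

$$\mu(dx)=e^{-V(x)}dx,\qquad V\in C^2,\qquad \kappa^{-1}I\preceq\nabla^2V\preceq\kappa I, \tag{2}$$

where $\kappa>1$ is fixed and known. The parameter of interest is $\ell\cdot\theta$ for a given unit vector $\ell$. If $V$ were known, dimension would cause no trouble. Integration by parts shows that the score matching estimate $n^{-1}\sum_i\ell\cdot\nabla V(X_i)$ (Hyvärinen 2005) is unbiased with variance at most $\kappa/n$, for every $d$. Any difficulty is therefore due to having to learn the model by simulation.

The answer is governed by

$$\lambda=\sqrt d/n .$$

For $d=o(n^3)$, a new reweighting estimate gives asymptotically exact intervals with the Cramér-Rao standard error, at a cost of a polynomial times $e^{\beta\lambda^2}$ (Section 2). For all $n$ and $d$, a procedure with at most $e^{b\lambda^2}-n$ simulations has worst-case error at least $b\lambda$ (Section 3). The positive constants $b$ and $\beta$ depend only on $\kappa$. So the transition is abrupt. As $d$ passes the order $n^2\log n$, the error attainable with polynomial effort changes from order $n^{-1/2}$ to a quantity that diverges.

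Earlier theory concerns much smaller dimensions, under different regularity conditions. Portnoy (1988) proved asymptotic normality of the maximum likelihood estimate (MLE) in exponential families when $d^2/n\to0$. The closest positive result is that of Koltchinskii (2022), who used the iterated bootstrap to estimate general smooth functionals efficiently, with applications to log-concave exponential families. That theory requires $d=o(n)$. El Karoui and Purdom (2018) and Zhao and Candès (2022) showed that particular bootstraps fail in high-dimensional regression and proposed repairs.

Lower bounds for all algorithms that simulate the natural statistic are known for another task, estimating a ratio of normalizing constants in a one-parameter family (Kolmogorov 2018; Guo et al. 2026). I know of no earlier result on the simulation cost of removing the bias caused by nuisance parameters.

## 2 GAUSSIAN REWEIGHTING

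Let $\tau(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of $P_\theta$. Under (2), $\kappa^{-1}I\preceq\Sigma(\theta)\preceq\kappa I$, so $\tau$ is a diffeomorphism of $\mathbb R^d$. The MLE is $\hat\theta=\tau^{-1}(\bar X)$, and the Cramér-Rao variance for $\ell\cdot\theta$ is $\sigma^2/n$, where $\sigma^2=\ell'\Sigma(\theta)^{-1}\ell$.

### 2.1 The Estimator

For $m\in\mathbb R^d$ and a positive semidefinite matrix $H$, define the probability distribution

$$Q_{m,H}(dx)\propto\exp\{u\cdot x-\tfrac12(x-m)'H(x-m)\}\,\mu(dx), \tag{3}$$

where $u=u(m,H)$ is the unique vector that makes the mean equal to $m$. Let $\Gamma(m,H)$ be its covariance. Taking $H=0$ and $m=\bar X$ gives the MLE and the Fisher information. We use instead

$$\theta^*=u(\bar X,\hat H),\qquad \Gamma^*=\Gamma(\bar X,\hat H),\qquad \hat H=\frac1n\Sigma(\hat\theta)^{-1}. \tag{4}$$

The motivation is that a draw from $P_{\hat\theta}$ is more variable than a draw from $P_\theta$, because $\hat\theta$ is random. The Gaussian factor removes the excess.

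Such factors appear in approximations to the law of one summand given a sum (Broniatowski and Caron 2014) and in stochastic localization (Eldan 2013). The first-order term of (4) in $\hat H$ is the familiar bias correction of Firth (1993). We keep the whole factor, because the correction need not be small when $\lambda\ge1$.

### 2.2 Asymptotic Normality

The following finite-sample expansion is proved in the Appendix, as are all the theorems.

**Theorem 1** *There is a constant $C$ depending only on $\kappa$ such that, for all $n$ and $d$, all $\mu\in\mathcal G$, and all $\theta\in\mathbb R^d$,*

$$E_\theta\left|\ell\cdot(\theta^*-\theta)-\ell'\Sigma(\theta)^{-1}\{\bar X-\tau(\theta)\}\right|\le C\,\frac{1+\lambda}{n}, \tag{5}$$

$$E_\theta\left|\ell'(\Gamma^*)^{-1}\ell-\sigma^2\right|\le C\,\frac{1+\lambda}{\sqrt n}. \tag{6}$$

*The uncorrected MLE satisfies*

$$E_\theta\{\ell\cdot(\hat\theta-\theta)\}^2\le C(n^{-1}+\lambda^2). \tag{7}$$

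The right side of (5) is $o(n^{-1/2})$ when $n\to\infty$ and $d=o(n^3)$. This includes dimensions in which $|\hat\theta-\theta|$, of order $\sqrt{d/n}$, tends to infinity.

### 2.3 Computation

To have a starting value, we assume from now on that $\theta$ lies in $\Theta=\{|\theta|\le3\sqrt d\}$. Simulation is allowed at any point of $\mathbb R^d$.

A pilot run locates the MLE by stochastic approximation. Starting from $\theta_0=0$, iterate

$$\theta_{i+1}=\theta_i+\kappa^{-1}(\bar X-\bar Y_i), \tag{8}$$

where $\bar Y_i$ is the mean of $nd$ fresh draws from $P_{\theta_i}$. Let $\tilde\theta$ be the result of $\lceil\kappa^2\log(nd)\rceil$ steps. Let $\tilde\Sigma$ be the sample covariance of $nd^2$ draws from $P_{\tilde\theta}$, and put $\tilde H=\tilde\Sigma^{-1}/n$.

Now draw one sample $Y_1,\dots,Y_N$ from $P_{\tilde\theta}$, and let $\tilde u$ minimize the convex function

$$\sum_{i=1}^N\exp\left\{(u-\tilde\theta)\cdot(Y_i-\bar X)-\tfrac12(Y_i-\bar X)'\tilde H(Y_i-\bar X)\right\}. \tag{9}$$

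Let $\tilde\Gamma$ be the covariance of the $Y_i$ under weights proportional to the terms of (9) at $u=\tilde u$. If an inverse or minimizer fails to exist, the output is arbitrary. Without the quadratic term, (9) is ordinary Monte Carlo maximum likelihood.

**Theorem 2** *There is a constant $\beta$ depending only on $\kappa$ with the following property. Suppose $n\to\infty$, $d=o(n^3)$, and $N\ge n^3d^5\exp(\beta\lambda^2)$. Then, uniformly over $\mu\in\mathcal G$ and $\theta\in\Theta$, $\ell'\tilde\Gamma^{-1}\ell-\sigma^2\to0$ in probability and*

$$\frac{\sqrt n\,\ell\cdot(\tilde u-\theta)}{(\ell'\tilde\Gamma^{-1}\ell)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

No attempt has been made to reduce the polynomial factor.

## 3 THE LIMITS OF MIXTURES

For the lower bound we allow much more than was used above. A *query* is a compactly supported probability measure $\pi$ on $\mathbb R^d$. Its answer has two parts:

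- a fresh draw $(\vartheta,Y)$ from the distribution proportional to $e^{\vartheta\cdot y}\pi(d\vartheta)\mu(dy)$;
- a number within a tolerance $\epsilon$ of $\log c(\pi)$, where $c(\pi)=\int c(\theta)\pi(d\theta)$.

Any rule that selects such a number as a function of $\mu$ and $\pi$ is *admissible*. A procedure sees the data, chooses its queries adaptively, may randomize, and has unlimited computing power.

A point mass $\pi$ gives a draw from the model and a nearly exact value of the log likelihood. Other choices give mixtures of unnormalized densities. The definition therefore covers reverse logistic regression, mixture reweighting, iterated parametric bootstraps, and corrections computed from values of the likelihood.

**Theorem 3** *For every $\kappa>1$ there is $b>0$ such that the following holds whenever $n,d,N\ge1$, $n+N\le\exp(b\lambda^2)$, and $\epsilon=\exp(-b\lambda^2)$.*

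*(i) For every estimator $T$ using at most $N$ queries, there are $\mu\in\mathcal G$, $\theta\in\Theta$, and an admissible rule for which*

$$\Pr\{|T-\ell\cdot\theta|\ge b\lambda\}\ge0.48 .$$

*(ii) Suppose an interval using at most $N$ queries covers $\ell\cdot\theta$ with probability at least $1-\alpha$ for every $\mu\in\mathcal G$, $\theta\in\Theta$, and admissible rule. Then, for the standard normal carrier and some $\theta\in\Theta$, its length is at least $2b\lambda$ with probability at least $0.97-2\alpha$.*

The order $\lambda$ in (i) cannot be increased, since it is attained by the MLE and by the pilot estimate $\tilde\theta$; see (7) and (17). Part (ii) says that the price is paid even when the model is exactly normal. For a single observation the theorem gives error of order $\sqrt d$ until the number of queries is exponential in $d$.

Let $N^*(n,d)$ be the least positive number of queries, with the tolerance of Theorem 3, for which some estimator is within $2\sqrt{\kappa/n}$ of $\ell\cdot\theta$ with probability at least $0.95$ for every $\mu\in\mathcal G$, $\theta\in\Theta$, and admissible rule.

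**Theorem 4** *Fix $\kappa>1$ and let $n\to\infty$ with $d=d_n$. Then $N^*(n,d)$ is eventually bounded by a polynomial in $n$ and $d$ if and only if $d=O(n^2\log n)$. If $d/(n^2\log n)\to\infty$ and $d=o(n^3)$, then*

$$\{b-o(1)\}\frac d{n^2}\le\log N^*(n,d)\le\{\beta+o(1)\}\frac d{n^2}.$$

## 4 EXAMPLE

Theorem 3 is proved with perturbations of the normal location family. Choose coordinates so that $\ell$ is the first basis vector. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For a small constant $\delta>0$, put

$$r=\frac{\lambda}{24},\qquad a=\delta r,\qquad U(z)=az_1\,\chi\!\left(\frac{|z_1|}{r}\right)\chi\!\left(\frac{|z|-\sqrt d}{r}\right). \tag{10}$$

Let $\varphi$ be the standard normal density. For a center $\nu\in\mathbb R^d$ and a sign $s=\pm1$, define

$$\mu_{\nu,s}(dx)=e^{-sU(x-\nu)}\varphi(x)\,dx,\qquad \theta_{\nu,s}=\nu+sa\ell. \tag{11}$$

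Informally, when $\lambda$ is large the perturbation cancels the shift of the parameter in the region where the data fall. For either sign the data are very nearly $N(\nu,I)$, so only simulation can reveal the sign.

The data determine $\nu$ only up to an error with variance about $1/n$ per coordinate. A simulated point therefore lies at distance at least about $\sqrt{d(1+1/n)}$ from $\nu$, wherever it is aimed. This exceeds $\sqrt d$ by an amount of order $\lambda$, while the distance fluctuates by order one. Simulations thus miss the ball that supports the perturbation, and mixing cannot help because it only adds variance.

Gaussian reweighting subtracts variance. For the normal carrier, $Q_{\bar X,\hat H}$ is $N(\bar X,\frac n{n+1}I)$. Averaged over normal data with mean $\nu$, this is $N(\nu,\{1+\frac1{n(n+1)}\}I)$. The error in the radius falls from order $\lambda$ to order $\lambda/n$, as in (5).

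## 5 DISCUSSION

For carriers satisfying (2), simulation of the model supports efficient inference at polynomial cost up to dimensions of order $n^2\log n$, and in the worst case no further. Beyond that point the obstacle is not the estimation of normalizing constants or the choice of a mixture. Theorem 3 supplies the former and allows every choice of the latter.

Geyer (1994) advised sampling from outside the model, using distributions more spread out than its members. Here the useful distributions (3) are more concentrated than its members. The exponential cost is the cost of reaching them by reweighting. An umbrella sampler (Torrie and Valleau 1977) that simulates (3) directly is not subject to Theorem 3. Nor are methods that evaluate $V$ or make local Markov chain moves from the data.

Two limitations remain. For $d$ of order $n^3$ or more, only the lower bound on $N^*$ is proved. Also, Theorems 1 and 2 use (2), so they do not cover lattice statistics such as that of the Ising model.

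## APPENDIX: PROOFS

For vectors, matrices, and tensors, $|\cdot|$ is the root sum of squares of the entries and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. Constants $C$, including those implied by $O(\cdot)$, depend only on $\kappa$ and on orders of differentiation. Throughout, $0\preceq H\preceq6\kappa I$.

Let $\psi_H$ be the cumulant function of the carrier $e^{-x'Hx/2}\mu(dx)$, and let $\tau_H=\nabla\psi_H$. Every member of its exponential family has a density $e^{-W}$ with $\kappa^{-1}I\preceq\nabla^2W\preceq7\kappa I$. By Brascamp and Lieb (1976), it satisfies the Poincaré inequality

$$E|f-Ef|^2\le\kappa E|Df|^2. \tag{12}$$

This extends to tensor-valued $f$ by summing over entries. By tensorization, functions of $\bar X$ satisfy (12) with $\kappa/n$ in place of $\kappa$.

By (12), the covariance is at most $\kappa I$. For a unit vector $v$, integration by parts gives $\operatorname{Cov}(v\cdot X,\partial_vW)=1$ and $E(\partial_vW)^2=E\partial_v^2W$. So the covariance is at least $I/(7\kappa)$, and at least $I/\kappa$ if $H=0$.

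The upper bound holds throughout the family, so $\xi=X-EX$ satisfies $Ee^{h\cdot\xi}\le e^{\kappa|h|^2/2}$. Averaging over $h\sim N(0,I/(2\kappa d))$ gives

$$E\exp\{|\xi|^2/(4\kappa d)\}\le2. \tag{13}$$

For functions of $(m,H)$, the symbols $D$, $\partial_i$, and $\partial_v$ denote derivatives in $m$. Our first lemma bounds whole derivative tensors with no dependence on dimension. Its proof iterates the Poincaré inequality, a device familiar from higher-order concentration (Adamczak and Wolff 2015).

**Lemma 1** *For every vector $v$, matrix $A$, and $j\ge1$, uniformly in $m$ and $H$,*

(a) $|D^j(v\cdot u)|\le C|v|$;

(b) $|D^j\langle A,\Gamma\rangle|\le C|A|$;

(c) $|D^{j-1}\partial_v\Gamma|\le C|v|$;

(d) $\sum_i|(\partial_i\Gamma)A|^2+\sum_i|\partial_i(\Gamma^{-1})A|^2\le C|A|^2$;

(e) $|D\langle A,\Gamma^{-1}\rangle|+|D^2\langle A,\Gamma^{-1}\rangle|\le C|A|$.

*Proof.* Fix $H$ and a natural parameter $\eta$ of its family. Define the symmetric tensor polynomials

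$$p_j(x)=D_h^j\exp\{h\cdot x-\psi_H(\eta+h)+\psi_H(\eta)\}\big|_{h=0}.$$

Then $p_0=1$ and $E_\eta p_j=0$ for $j\ge1$. If $T$ is a symmetric tensor with slices $T_i$, the derivative of $\langle T,p_j\rangle$ in $x_i$ is $j\langle T_i,p_{j-1}\rangle$. Induction using (12) gives $E_\eta\langle T,p_j\rangle^2\le\kappa^j(j!)^2|T|^2$. For a polynomial $f$ we have $D_\eta^jE_\eta f=E_\eta(fp_j)$, so by Cauchy-Schwarz

$$|D_\eta^jE_\eta f|\le C(\operatorname{Var}_\eta f)^{1/2},\qquad j\ge1. \tag{14}$$

Call $\Phi:\mathbb R^d\to\mathbb R^d$ *tame* if, for each $j\ge1$, the operator norm of $D^j\Phi:(\mathbb R^d)^{\otimes j}\to\mathbb R^d$ is at most $C$. Equivalently, $|D^j(v\cdot\Phi)|\le C|v|$. Taking $f(x)=v\cdot x$ in (14) shows that $\tau_H$ is tame.

The chain rule writes $D^j(f\circ\Phi)$ as a sum, over partitions of $j$ indices, of terms

$$D^kf\circ(D^{j_1}\Phi\otimes\cdots\otimes D^{j_k}\Phi).$$

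Operator norms multiply under tensor products. Hence, for tame $\Phi$, $|D^j(f\circ\Phi)|\le C\max_{1\le k\le j}|D^kf|$ at corresponding points.

Apply the same expansion to $\tau_H(\eta(m))=m$, where $\eta(\cdot)=\tau_H^{-1}$. We get $D\eta=\Gamma^{-1}$. For $j\ge2$, the tensor $-\Gamma D^j\eta$ is a sum of terms involving only lower derivatives of $\eta$. By induction on operator norms, $\eta(\cdot)$ is tame. Since $u=\eta(m)-Hm$, (a) follows.

For (b) and (e) we may take $A$ symmetric. Fix $m_0$ and let $f(x)=(x-m_0)'A(x-m_0)$. By (12), its variance at $\eta(m_0)$ is at most $4\kappa^2|A|^2$. Also $E_{\eta(m)}f=\langle A,\Gamma(m,H)\rangle+f(m)$. Differentiating at $m_0$ and using (14) gives (b).

For (c), $\partial_v\Gamma$ is the contraction of $D^3\psi_H(\eta(m))$ with $w(m)=\Gamma^{-1}v=D(v\cdot\eta)$. We have $|D^iw|\le C|v|$ for all $i\ge0$. Each term in a derivative of $\partial_v\Gamma$ is a derivative of $\psi_H$, contracted in one index with some $D^iw$ and possibly in others with derivatives of $\eta$. The first contraction has norm at most $C|v|$ because $\tau_H$ is tame. Each further contraction multiplies the norm by at most $C$ because $\eta$ is tame.

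For (d), the symmetry of $D\eta$ gives

$$\sum_i|\partial_i(\Gamma^{-1})v|^2=|D^2(v\cdot\eta)|^2\le C|v|^2.$$

Apply this to the columns of a matrix, and use $\partial_i\Gamma=-\Gamma\,\partial_i(\Gamma^{-1})\,\Gamma$.

For (e), let $B=\Gamma^{-1}A\Gamma^{-1}$ at the point in question. Then $\partial_i\langle A,\Gamma^{-1}\rangle=-\langle B,\partial_i\Gamma\rangle$ and

$$\partial_i\partial_k\langle A,\Gamma^{-1}\rangle=-\langle B,\partial_i\partial_k\Gamma\rangle+2\langle\Gamma^{-1}(\partial_i\Gamma)B,\partial_k\Gamma\rangle.$$

Part (b) controls everything except the last term. Sum the squares of that term over $k$ using (b), and then over $i$ using (d). ∎

Derivatives in $H$ reduce to derivatives in $m$. Put

$$J(m,H)=-\min_u\log\int\exp\{u\cdot(x-m)-\tfrac12(x-m)'H(x-m)\}\,\mu(dx).$$

The minimizer is $u(m,H)$, and $J$ is smooth by the implicit function theorem. Differentiation gives $DJ=u$, $D^2J=\Gamma^{-1}-H$, and $\nabla_HJ=\Gamma/2$. Write $\delta_A$ for the derivative in $H$ in a symmetric direction $A$, and let $G=\ell\cdot u$. Equality of mixed partials gives

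$$\delta_Au=\tfrac12D\langle A,\Gamma\rangle,\qquad \delta_A(\Gamma^{-1})=A+\tfrac12D^2\langle A,\Gamma\rangle, \tag{15}$$

$$\nabla_HG=\tfrac12\partial_\ell\Gamma=-\tfrac12\Gamma(D^2G)\Gamma. \tag{16}$$

By (15) and Lemma 1, the functions $u$, $\Gamma$, and $\Gamma^{-1}$ are $C$-Lipschitz in both $m$ and $H$ for the norm $|\cdot|$. Equation (16) is a backward heat equation, and it is what cancels the bias.

From now on write $\tau=\tau(\theta)$, $\Sigma=\Sigma(\theta)$, $\xi_i=X_i-\tau$, and $\bar\xi=\bar X-\tau$.

**Lemma 2** *Let $Z=\tau+t\bar\xi$ with $0\le t\le1$.*

*(i) If $f$ is real-valued and $|Df|+|D^2f|\le C$, then $E\{f(Z)-f(\tau)\}^2\le C(n^{-1}+\lambda^2)$.*

*(ii) Let $K$ be $\Gamma(\cdot,H)$ or $\Gamma(\cdot,H)^{-1}$ for a fixed $H$. If $M$ is matrix-valued and $|M|+|DM|\le C$, then*

$$E|\langle K(Z)-K(\tau),M(Z)\rangle|\le C(1+\lambda).$$

*Proof.* The variance of $f(Z)$ is at most $C/n$. Its bias is

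$$\int_0^tE\left[\{Df(\tau+s\bar\xi)-EDf(\tau+s\bar\xi)\}\cdot\bar\xi\right]ds.$$

By Poincaré and Cauchy-Schwarz, this is at most $Cn^{-1/2}(d/n)^{1/2}=C\lambda$ in absolute value. This proves (i).

For (ii), let $A=EM(Z)$. By Lemma 1, part (i) applies to $f=\langle A,K\rangle$. The remaining term is $\langle K(Z)-K(\tau),M(Z)-A\rangle$. Its two factors have mean squares at most $Cd/n$ and $C/n$, so its mean absolute value is at most $C\lambda$. ∎

**Proof of Theorem 1.** Inequality (7) is Lemma 2(i) for $G(\cdot,0)$. Put $\rho=(1+\lambda)/n$ and $H_0=\Sigma^{-1}/n$. We first find the mean of $G(\bar X,H_0)$, then its linear part, and finally replace $H_0$ by $\hat H$.

*The mean.* Let $\phi(t)=EG(\tau+t\bar\xi,t^2H_0)$, so that $\phi(0)=\ell\cdot\theta$. With all functions evaluated at $(\tau+t\bar\xi,t^2H_0)$, exchangeability and (16) give

$$\phi'(t)=E(DG\cdot\xi_1)-\frac tnE\langle\Sigma^{-1},\Gamma(D^2G)\Gamma\rangle.$$

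Let $g(y)=E(DG\mid\xi_1=y)$ and $B=EDg(\xi_1)=(t/n)ED^2G$. By Lemma 1(a), $|D^2g|\le C/n^2$. Two applications of (12) show that $g(\xi_1)-B\xi_1$ has total variance at most $C/n^4$. Since $\xi_1$ is centered and $E|\xi_1|^2\le\kappa d$,

$$E(DG\cdot\xi_1)=\langle B,\Sigma\rangle+O(\sqrt d/n^2).$$

Using $\langle\Gamma,D^2G\rangle=\langle\Gamma^{-1},\Gamma(D^2G)\Gamma\rangle$, we obtain

$$\phi'(t)=\frac tnE\left\{\langle\Sigma-\Gamma,D^2G\rangle+\langle\Gamma^{-1}-\Sigma^{-1},\Gamma(D^2G)\Gamma\rangle\right\}+O(\rho).$$

By Lemma 1(a) and (c), both $D^2G$ and $\Gamma(D^2G)\Gamma=-\partial_\ell\Gamma$ satisfy the condition on $M$ in Lemma 2(ii). Replacing $\Sigma=\Gamma(\tau,0)$ by $\Gamma(\tau,t^2H_0)$ changes the expression in braces by at most $C|H_0|\le C\lambda$. Lemma 2(ii) then gives $|\phi'(t)|\le C\rho$. Hence, for every $\theta$,

$$E_\theta G(\bar X,\Sigma(\theta)^{-1}/n)=\ell\cdot\theta+O(\rho).$$

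*The linear part.* Let $v=E_\theta DG(\bar X,H_0)$ and $R=G(\bar X,H_0)-v\cdot\bar X$. Then $|v|\le C$, and two applications of Poincaré give $\operatorname{Var}_\theta R\le C/n^2$.

Take any $h$ with $|h|=n^{-1/2}$. We have $|\Sigma(\theta+h)^{-1}/n-H_0|\le C/n$, so the previous step, applied at $\theta+h$, gives

$$E_{\theta+h}G(\bar X,H_0)=\ell\cdot(\theta+h)+O(\rho).$$

The likelihood ratio of the sample for $\theta+h$ against $\theta$ has second moment

$$\exp[n\{\psi_0(\theta+2h)-2\psi_0(\theta+h)+\psi_0(\theta)\}]\le e^\kappa.$$

Thus $|E_{\theta+h}R-E_\theta R|\le C/n$. Also $v\cdot\{\tau(\theta+h)-\tau\}=v'\Sigma h+O(1/n)$. Combining these facts gives $(\Sigma v-\ell)\cdot h=O(\rho)$ for all such $h$, whence $|v-\Sigma^{-1}\ell|\le C\sqrt n\,\rho$. This proves (5) with $G(\bar X,H_0)$ in place of $\ell\cdot\theta^*$.

*The estimated matrix.* Let $K=\Gamma(\cdot,0)^{-1}$, and define

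$$H_t(m)=(1-t)H_0+tK(m)/n,\qquad M_t(m)=\nabla_HG(m,H_t(m)).$$

Then

$$G(\bar X,\hat H)-G(\bar X,H_0)=\frac1n\int_0^1\langle K(\bar X)-K(\tau),M_t(\bar X)\rangle\,dt.$$

Lemma 2(ii) will complete the proof of (5) once we show $|M_t|+|DM_t|\le C$. By (16) and Lemma 1(c), $\nabla_HG$ and its derivative in $m$ are bounded. It remains to bound $\sum_i|\delta_{A_i}\nabla_HG|^2$, where the matrices $A_i=\partial_iK$ are held fixed at the point in question.

By Lemma 1(d) and (e), for every vector $w$ and matrix $B$,

$$\sum_i|A_iw|^2\le C|w|^2,\qquad \sum_i\langle A_i,B\rangle^2\le C|B|^2.$$

Together with (15), (16), and Lemma 1(c), these give

$$\sum_i|\delta_{A_i}D^2G|^2=\tfrac14\sum_i|D^2\langle A_i,\partial_\ell\Gamma\rangle|^2\le C|D^2\partial_\ell\Gamma|^2\le C,$$

$$\sum_i|\delta_{A_i}(\Gamma^{-1})w|^2\le C|w|^2+C|D\partial_w\Gamma|^2\le C|w|^2.$$

The second bound also holds with $\Gamma$ in place of $\Gamma^{-1}$. Applying it to the columns of $D^2G$ gives $\sum_i|(\delta_{A_i}\Gamma)D^2G|^2\le C$. The product rule applied to the last expression in (16) now gives the required bound.

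*The standard error.* We have $\Gamma(\bar X,H_0)^{-1}\ell=DG(\bar X,H_0)+H_0\ell$. This differs from $v$ by $O(n^{-1/2})$ in root mean square, and $v$ differs from $\Sigma^{-1}\ell$ by $O(\sqrt n\,\rho)$. Replacing $H_0$ by $\hat H$ costs at most $C|\hat H-H_0|\le C|\bar\xi|/n$, whose mean is $O(\lambda/\sqrt n)$. This proves (6). ∎

**Proof of Theorem 2.** The noiseless version of (8) contracts distances to $\hat\theta$ by the factor $1-\kappa^{-2}$. Therefore

$$E|\theta_{i+1}-\hat\theta|^2\le(1-\kappa^{-2})E|\theta_i-\hat\theta|^2+\frac1{\kappa n}.$$

Since $E|\hat\theta|^2\le Cd$ for $\theta\in\Theta$, we get, for all $n$ and $d$,

$$E|\tilde\theta-\hat\theta|^2\le C/n. \tag{17}$$

By (13), also $E|\tilde\Sigma-\Sigma(\tilde\theta)|^2\le C/n$. So, with probability $1-O(1/n)$,

$$|\tilde\theta-\hat\theta|\le1,\qquad 0\preceq\tilde H\preceq2\kappa I/n,\qquad |\tilde H-\hat H|\le C/n.$$

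Condition on data and a pilot run for which these hold. Let $Q=Q_{\bar X,\tilde H}$, with parameter $u_0=u(\bar X,\tilde H)$ and covariance $\Gamma_0$. The Lipschitz bounds give

$$|u_0-\theta^*|+|\Gamma_0-\Gamma^*|\le C/n,\qquad |u_0-\tilde\theta|\le C(1+\lambda).$$

We next bound the importance weight $w=dQ/dP_{\tilde\theta}$. In this proof write $\xi=y-\bar X$. Put

$$f(y)=(u_0-\tilde\theta)\cdot\xi-\tfrac12\xi'\tilde H\xi,\qquad \Lambda(t)=\log E_{\tilde\theta}e^{tf}.$$

For $0\le t\le3$, the distribution proportional to $e^{tf}P_{\tilde\theta}$ belongs to the family with $H=t\tilde H$. Its mean differs from $\bar X$ by at most

$$\kappa|\tilde\theta+t(u_0-\tilde\theta)-u(\bar X,t\tilde H)|\le C(1+\lambda).$$

Under that distribution, therefore, $E|\xi|^2\le Cd$, and (12) gives

$$\Lambda''(t)\le\kappa E|u_0-\tilde\theta-\tilde H\xi|^2\le C(1+\lambda^2).$$

Hence $E_{\tilde\theta}w^3=e^{\Lambda(3)-3\Lambda(1)}\le Ce^{2\beta\lambda^2}$ for a suitable $\beta$. By Cauchy-Schwarz under $Q$ and (13),

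$$E_{\tilde\theta}\{w^2(1+|\xi|)^4\}\le Cd^2e^{\beta\lambda^2}. \tag{18}$$

The vector $\tilde u-u_0$ minimizes $L(z)=N^{-1}\sum_iw(Y_i)e^{z\cdot(Y_i-\bar X)}$. Let $\zeta=n^{-1}d^{-3/2}$. The triple $(L,DL,D^2L)$ at zero has mean $(1,0,\Gamma_0)$. By (18) and the choice of $N$, its total variance is at most $C\zeta^2/n$.

On the ball $|z|\le\zeta$, both $|L(z)-L(0)|$ and $|D^2L(z)-D^2L(0)|$ are at most

$$\frac\zeta N\sum_iw(Y_i)(1+|Y_i-\bar X|)^3e^{|Y_i-\bar X|/\sqrt d}.$$

By (13) this has mean at most $C\zeta d^{3/2}=C/n$. Thus, with probability tending to one, $D^2L\succeq I/(8\kappa)$ on the ball, while $|DL(0)|=o_p(\zeta)$. On this event the convex function $L$ has its unique minimizer inside the ball, and $\tilde\Gamma$ equals $D^2L/L$ there.

Consequently $|\tilde u-\theta^*|=O_p(1/n)$ and $|\tilde\Gamma-\Gamma^*|=o_p(1)$. The summands in the linear term of (5) are uniformly sub-Gaussian with variance $\sigma^2\ge1/\kappa$. Theorem 1 and Lyapunov's central limit theorem finish the proof. All bounds were uniform in $\mu$ and $\theta$. ∎

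**Proof of Theorem 3.** We use three standard facts. Let $Z\sim N(0,I_d)$.

- The chi-square Chernoff bound shows that $\Pr(|Z|\ge\sqrt d+t)$ and $\Pr(|Z|\le\sqrt d-t)$ are each at most $e^{-t^2/2}$ for $t\ge0$.
- $\Pr(|Z+v|\le t)\le\Pr(|Z|\le t)$ for every $v$ (Anderson 1955).
- If $Q'$ is the probability measure proportional to $wQ$, the total variation distance between $Q'$ and $Q$ is at most $E_Q|w-1|$.

*The carriers belong to $\mathcal G$.* In (10), the factor $az_1\chi(|z_1|/r)$ and its first two derivatives are $O(\delta r^2)$, $O(\delta r)$, and $O(\delta)$. The radial factor is constant where $|z|\le\sqrt d+r$. Its gradient is $O(1/r)$ and its Hessian has operator norm $O(1/r^2)$. Hence $\nabla^2U$ has operator norm at most $C_0\delta$ for an absolute constant $C_0$.

Fix $\delta\le1/8$ with $C_0\delta\le1-1/\kappa$. Then every $\mu_{\nu,s}$ lies in $\mathcal G$. Moreover $|U|\le r^2/4$, and $U(z)=0$ when $|z|\ge\sqrt d+2r$.

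*Three experiments.* Draw $\nu\sim N(0,I)$. In the *reference experiment* the data are $N(\nu,I)$, and queries are answered for the standard normal carrier, with exact values $\log c_0(\pi)$. In *experiment $s$*, for $s=\pm1$, the carrier and parameter are given by (11). Its numerical answer is $\log c_0(\pi)$ whenever that is within tolerance, and the exact value otherwise. This rule is admissible. We couple experiment $s$ to the reference experiment.

*The data.* In experiment $s$, the density of $X_i-\nu$ is proportional to $\varphi(z)w(z)$, where $w(z)=\exp[s\{az_1-U(z)\}]$. We have $|w-1|\le e^{a|z_1|}$ everywhere, and $w=1$ when $|z_1|\le r$ and $|z|\le\sqrt d+r$. By Cauchy-Schwarz,

$$E|w(Z)-1|\le(2e^{2a^2})^{1/2}(3e^{-r^2/2})^{1/2}\le3e^{-r^2/5}.$$

So the two data sets can be made equal except with probability $3ne^{-r^2/5}$.

*The queries.* In the reference experiment, the answers are independent of $\nu$ given the data. Given everything seen before a query, $\nu$ is therefore normal with covariance $I/(n+1)$. Let $Q$ be the reference law of the next draw $(\vartheta,Y)$. Since $Y$ given $\vartheta$ is $N(\vartheta,I)$, the law of $Y-\nu$ is a mixture of normal laws with covariance $\frac{n+2}{n+1}I$. Now

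$$(\sqrt d+2r)\sqrt{\frac{n+1}{n+2}}\le\sqrt d-\frac{\sqrt d}{2n+4}+2r\le\sqrt d-2r.$$

It follows that $\Pr(|Y-\nu|\le\sqrt d+2r)\le e^{-2r^2}$. The quantity

$$\Delta=\int|e^{-sU(y-\nu)}-1|\,dQ,$$

which depends on $\nu$ and the past, thus has reference expectation at most $e^{r^2/4-2r^2}\le e^{-r^2}$.

For the same query, the draw in experiment $s$ has law proportional to $e^{-sU(y-\nu)}Q$. This is within total variation $\Delta$ of $Q$. Also $|c(\pi)/c_0(\pi)-1|\le\Delta$, so the numerical answers agree if $\Delta\le\epsilon/2$.

Use the same $\nu$ and the same internal randomness in both experiments, and couple the draws maximally. The probability that they first differ at a given query is at most $E\Delta+\Pr(\Delta>\epsilon/2)\le3e^{-r^2}/\epsilon$. The probability of any disagreement is then at most

$$3ne^{-r^2/5}+3Ne^{-r^2}/\epsilon\le3\exp(2b\lambda^2-\lambda^2/2880). \tag{19}$$

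The hypothesis forces $b\lambda^2\ge\log2$. We can therefore choose $b\le\delta/24$ so small that both (19) and $\Pr(|\nu|>2\sqrt d)\le e^{-\lambda^2/2}$ are at most $0.01$. Then $a\ge b\lambda$. Also $\nu$ and $\theta_{\nu,s}$ lie in $\Theta$ whenever $|\nu|\le2\sqrt d$.

*Conclusion.* Every real number is at distance at least $a$ from one of $\nu_1\pm a$. So for some sign $s$, the event $|T-\nu_1-sa|\ge a$ has reference probability at least $1/2$. In experiment $s$, this event and $|\nu|\le2\sqrt d$ hold together with probability at least $0.48$. Fixing a suitable $\nu$ proves (i).

For (ii), consider the event that $|\nu|\le2\sqrt d$ and the interval misses $\nu_1+sa$. It has probability at most $\alpha$ in experiment $s$, hence at most $\alpha+0.01$ in the reference experiment. So, with reference probability at least $0.97-2\alpha$, we have $|\nu|\le2\sqrt d$ and the interval contains both $\nu_1\pm a$. Fixing $\nu$ proves (ii). ∎

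**Proof of Theorem 4.** We have $\sigma^2\le\kappa$, and a standard normal variable lies in $[-2,2]$ with probability greater than $0.95$. Theorem 2 therefore gives $N^*\le Cn^3d^5e^{\beta\lambda^2}$ for large $n$ whenever $d=o(n^3)$, counting the pilot run. This proves both upper bounds.

If $d/(n^2\log n)\to\infty$ along a subsequence, then $\lambda^2/\log(nd)\to\infty$ along it, as one sees by treating $d\le n^4$ and $d>n^4$ separately. Eventually $b\lambda>2\sqrt{\kappa/n}$, and Theorem 3(i) gives $N^*>e^{b\lambda^2}-n$. This exceeds every polynomial in $n$ and $d$ and gives the stated lower bound on $\log N^*$. ∎
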